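# Coordinatewise Confidence Can Destabilize Least Squares: The Critical Dimension of CAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

Online models are trained on noisy labels, and CAdam tries to limit the damage by pausing each coordinate whose gradient and momentum disagree. We ask whether rules of this kind can learn the true model in a very favorable case: well-specified least squares with i.i.d. samples, bounded whitened features and independent Gaussian label noise.

We study sign-symmetric coordinatewise optimizers with fixed hyperparameters and Lipschitz, geometrically fading memory. Every such optimizer that has bounded updates and is stable for scalar mean estimation fails on some problem of this kind. The true parameter becomes a saddle of the mean dynamics. With learning rates $\alpha t^{-\kappa}$, $0<\kappa\le1$, the iterates almost surely do not converge to it, from any initialization. This covers Adam and CAdam with $\epsilon>0$ and $\beta_1^2<\beta_2<1$, at every batch size $B$.

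We also determine the dimension at which local stability can first be lost. For features bounded by a fixed $M\ge\sqrt2$, and $\beta_1\le\beta_2$ close to one, it is $\Theta(B^2/(1-\beta_1))$ for CAdam and at least of order $B^2/(1-\beta_2)^2$ for Adam. For $B=1$, CAdam's critical dimension is asymptotic to $2\pi^2/(M^2(1-\beta_1))$ as $\beta_1\to1$.

## 1 Introduction

A recommendation system learns from a stream in which the feedback is unreliable and the population of users changes. The relation between features and labels may stay fixed throughout. A basic requirement on the optimizer is that the correct model remain attracting, whichever population is currently active.

Adam [1] is the usual choice. Wang et al. [2] proposed CAdam, which skips a coordinate when its momentum and current gradient have different signs. They report gains under label noise and distribution shift, and present CAdam as a direct replacement for Adam. Their convergence proof is deterministic, and they leave the stochastic case open.

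This raises two questions. Is the mask safe on the noisy problems where Adam is safe? If not, could another per-coordinate confidence rule discount suspicious gradients and remain safe for every feature distribution?

We answer both negatively, the second within a broad class of optimizers. In our model the gradient is symmetric at the true parameter, so the mean update there is exactly zero. The failure occurs because this equilibrium repels the iterates. A small distortion in each coordinate can add up coherently across $d$ coordinates and overcome the restoring force.

Our contributions are:

1. **A dimension law.** We measure the nonlinearity of a coordinatewise optimizer by one number $\nu$. On whitened problems, local stability can first be lost in dimension $\nu^{-2}$, up to a factor depending on bounds for the features and the response (Theorem 2).
2. **An impossibility theorem.** Within our class, any optimizer that is stable for scalar mean estimation and has a nonlinear influence function fails on some least-squares problem. The features can be exactly whitened, or independent and almost whitened (Theorem 3).
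3. **The cost of the mask.** For large momentum we determine the critical dimensions of Adam and CAdam up to constants at every batch size, and CAdam's exact constant at batch size one (Theorem 4).

## 2 Details of the Model and the Optimizers

**Notations.**

- $\theta^*\in\mathbb R^d$ is the true parameter, and $e_t=\theta_t-\theta^*$ is the error.
- $B$ is the batch size, and $\alpha_t$ is the learning rate.
- $Z$ is a standard Gaussian variable.
- A *history* of one coordinate is a sequence $\gamma=(\gamma_0,\gamma_1,\dots)$. Here $\gamma_k\in\mathbb R^B$ lists its per-sample partial derivatives from $k$ steps ago. Entries from before training are zero.
- $\|\gamma\|_\rho=\sum_k\rho^k\|\gamma_k\|_1$.

**Assumption 1 (data).** Each step uses $B$ fresh i.i.d. samples $(x,y)$, with $y=\langle\theta^*,x\rangle+\xi$ and loss $\frac12(\langle\theta,x\rangle-y)^2$. The noise $\xi\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$. The features satisfy $|x_i|\le M$ and $\mathbb E x_i^2=1$.

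The problem is *whitened* if $\mathbb E xx^\top=I_d$.

**Assumption 2 (optimizer).** At step $t$, each coordinate moves by $-\alpha_tF(\gamma)$, where $\gamma$ is its own history. The function $F$ is Borel and, for some $L<\infty$ and $\rho\in(0,1)$, satisfies

$$F(-\gamma)=-F(\gamma),\qquad |F(\gamma)|\le L(1+\|\gamma\|_\rho),$$

$$|F(\gamma)-F(\gamma')|\le L\|\gamma-\gamma'\|_\rho\quad\text{whenever }\gamma_0=\gamma_0'.$$

We allow a relative error of at most $L\rho^t$ in step $t$, to cover bias correction. No continuity in the current batch is required.

**Comparison with Adam.** Let $g_k$ be the average of the entries of $\gamma_k$. Put $p_k=(1-\beta_1)\beta_1^k$ and $q_k=(1-\beta_2)\beta_2^k$, and let $m=\sum_kp_kg_k$ and $v=\sum_kq_kg_k^2$. Then

$$F_{\rm Adam}=\frac{m}{\sqrt v+\epsilon},\qquad F_{\rm CAdam}=\frac{m\,\mathbf 1\{mg_0>0\}}{\sqrt v+\epsilon}.$$

Both are bounded and satisfy Assumption 2 when $\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$ (Appendix B.3). So do signSGD and coordinatewise clipped SGD.

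**Influence and nonlinearity.** A *magnitude law* is a probability law $\mu$ on $[0,M]$ with second moment one. Fill a history with independent copies of $\sigma aZ$, where $a\sim\mu$ is independent of $Z$. Define the influence function and the response by

$$I_\mu(g)=\sum_{k\ge0}\sum_{b=1}^B\mathbb E\,F(\text{history with entry }(k,b)\text{ set to }g),\qquad \varphi_\mu(x)=\frac{\mathbb E[Z\,I_\mu(\sigma xZ)]}{\sigma}.$$

Thus $I_\mu(g)$ is the total expected update caused by one sample with gradient $g$. Let $\lambda=\mathbb E[a\varphi_\mu(a)]$. When $\lambda>0$, write

$$\varphi_\mu(x)=\lambda\,(x+\psi(x)),\qquad \nu^2=\mathbb E\,\psi(a)^2 .$$

The function $\psi$ is odd, and $\mathbb E[a\psi(a)]=0$. We write $\|\psi\|_\infty$ for its $L^\infty(\mu)$ norm. SGD with momentum has $I_\mu(g)=g$ and $\nu=0$.

## 3 Convergence Analysis

Assumptions 1 and 2 hold throughout. All proofs are in Appendix B.

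Let $h_i(e)$ be the mean of $F$ on an infinite history of coordinate $i$, generated with the error frozen at $e$. The field $h$ is smooth and $h(0)=0$. Put $J=Dh(0)$.

We call $\theta^*$ **stable** if all eigenvalues of $J$ have positive real part. We call it a **saddle** if $J$ is symmetric with one negative and $d-1$ positive eigenvalues. These terms describe the optimizer's dynamics; the loss is strongly convex in all our examples. They have the following consequences for the actual iterates.

**Proposition 1.** *Let $\alpha_t=\alpha t^{-\kappa}$.*

*(a) If $\theta^*$ is stable and $\kappa\in(1/2,1]$, then for every initialization in some neighborhood of $\theta^*$, we have $\mathbb P(\theta_t\to\theta^*)\to1$ as $\alpha\to0$.*

*(b) If $\theta^*$ is a saddle, there is $r>0$ such that for every initialization, every $\alpha>0$ and every $\kappa\in(0,1]$,*

$$\limsup_{t\to\infty}\|\theta_t-\theta^*\|\ge r\quad\text{almost surely.}$$

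*For $\kappa=0$ and small $\alpha$, the distance reaches $r$ within $C\alpha^{-1}\log(1/\alpha)$ steps with probability at least $c$. Here $r,c,C>0$ depend only on the problem and the optimizer.*

Our first theorem relates stability to $\nu$.

**Theorem 2 (dimension law).**

*(a) In a whitened problem, let $\lambda_i,\nu_i$ correspond to the law of $|x_i|$. If every $\lambda_i>0$ and $\sum_i\nu_i^2<1$, then $\theta^*$ is stable.*

*(b) Let $\mu$ be a magnitude law with $\lambda>0$ and $\nu>0$. For every even*

$$d\ge 40M^6(1+\|\psi\|_\infty)^2/\nu^2,$$

*there is a whitened problem with all $|x_i|\sim\mu$ in which $\theta^*$ is a saddle.*

*(c) For the same $\mu$, every $\eta>0$ and all sufficiently large $d$, there is also a problem with i.i.d. coordinates $x_i$, and $\mathbb E xx^\top$ of condition number at most $1+\eta$, in which $\theta^*$ is a saddle.*

Independent symmetric features with magnitudes $\mu$ give $J=\lambda I_d$. A covariate shift can therefore turn a stable solution into a saddle without changing the population loss or the law of any $|x_i|$.

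Let $\mu_1$ be the point mass at one. It corresponds to scalar mean estimation, where $d=1$ and $x\equiv1$.

**Theorem 3 (impossibility).** *Fix $B$ and $\sigma$. Suppose the optimizer is stable for scalar mean estimation, and $I_{\mu_1}$ is not almost everywhere equal to a linear function. Then some finitely supported magnitude law has $\lambda>0$ and $\nu>0$, so Theorem 2(b,c) and Proposition 1(b) apply.*

*If $F$ is bounded, the second hypothesis follows from the first. Both hold for Adam and CAdam whenever $\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$.*

So a coordinatewise rule in our class cannot both discount large gradients and be stable for all feature distributions. A rule that sees the residual separately escapes this conclusion. For a bounded odd function $f$, the update $x\,f(\langle\theta,x\rangle-y)$ has $J=\sigma^{-1}\mathbb E[Zf(\sigma Z)]\,\mathbb E xx^\top$.

Adam and CAdam both fail eventually, but in very different dimensions. Fix $M$, and define the **critical dimension** $d_c$ as the least $d$ for which $\theta^*$ is not stable in some whitened problem.

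**Theorem 4 (critical dimensions).** *Fix $M\ge\sqrt2$. There is $\beta_M<1$ such that, for $\beta_M\le\beta_1\le\beta_2<1$, all $B\ge1$ and all $\sigma,\epsilon>0$,*

$$d_c({\rm CAdam})\asymp\frac{B^2}{1-\beta_1},\qquad d_c({\rm Adam})\asymp\frac{B^2(1+\epsilon\sqrt B/\sigma)^2}{(1-\beta_2)^2}.$$

*The implied constants depend only on $M$. For $B=1$, as $\beta_1\to1$,*

$$d_c({\rm CAdam})=(1+o(1))\,\frac{2\pi^2}{M^2(1-\beta_1)},$$

*uniformly in $\beta_2\in[\beta_1,1)$, $\epsilon$ and $\sigma$. Each upper bound is witnessed by a saddle.*

For $\beta_1$ close to one, there is thus a wide range of dimensions in which Adam is stable on every whitened problem with feature bound $M$, while CAdam almost surely fails to converge on one of them. Increasing $\beta_2$ or $\epsilon$ does not change the order of CAdam's threshold.

The cause is the identity $2m\mathbf 1\{mg>0\}=m+|m|\operatorname{sgn}g$, valid for $g\ne0$. Label noise keeps $|m|$ at order $\sqrt{1-\beta_1}$ relative to the gradient noise. Even a very small feature can then steer a step of that size through its sign.

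## 4 Related Work

**Adam Extensions.** The mask was introduced by Wang et al. [2] and, concurrently, by Liang et al. [3]. Reddi et al. [4] showed that Adam can fail under skewed gradients, and Chang and Yuan [5] gave a one-dimensional counterexample for cautious Adam. Zhang et al. [6] prove convergence of Adam to a neighborhood of stationarity when $\beta_2$ is large enough for the problem. Dereich and Jentzen [7] study Adam through its stationary mean field, as we do. Dereich et al. [8] show that symmetry of the data characterizes convergence on a simple quadratic problem. Our results show that symmetry at the minimizer does not suffice in regression.

**Adapting to Distributional Changes.** Sahu et al. [9] prove tracking bounds for Adam, assuming strong monotonicity of a preconditioned mean-gradient map. We examine the Jacobian of the full mean update, including its dependence on the noise.

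**Robustness to Noisy Data.** Influence functions are due to Hampel [10]. Jakovetić et al. [11] prove convergence of coordinatewise nonlinear SGD when the gradient noise is symmetric at every iterate. Regression need not have this property away from the solution.

The closest precedent is in adaptive filtering. Sethares et al. [12] showed that signed-regressor LMS can be unstable. Sethares [13] extended this to a large class of memoryless nonlinearities of the regressor, and observed that nonlinearities of the error are benign. The matrix $\mathbb E[\varphi(x)x^\top]$, and the idea of giving it a negative eigenvalue, come from that work. We add the reduction for optimizers with memory that see only gradients, the whitened and independent constructions, and the matching dimension thresholds.

Proposition 1 adapts the Poisson-equation method [14] and arguments for avoiding unstable equilibria [15, 16].

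## 5 Conclusion

Among coordinatewise optimizers with fading memory, a nonlinear influence function is incompatible with stability on all whitened least-squares problems. The size of the nonlinearity determines the dimension at which failure becomes possible. At large momentum, CAdam's mask lowers that dimension from at least order $B^2/(1-\beta_2)^2$ to order $B^2/(1-\beta_1)$. Assigning confidence to a sample through its residual avoids this obstruction.

## Appendix A: Limitation

The thresholds concern local stability under worst-case feature distributions. We prove neither global convergence below them nor divergence to infinity above them, and the escape radius $r$ depends on the problem. Theorem 4 does not give an explicit $\beta_M$, although Theorem 3 covers the default hyperparameters. Assumption 2 excludes AMSGrad's running maximum and Lion's discontinuous dependence on past gradients. We report no experiments, and our results do not contradict the empirical gains in [2].

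## Appendix B: Proofs

### B.1 The Jacobian

**Lemma 5.** *The field $h$ is smooth, $h(0)=0$, and $J_{ij}=\mathbb E[\varphi_i(x_i)x_j]$, where $\varphi_i$ is the response for the law of $|x_i|$.*

*Proof.* At $e=0$ the history is symmetric, so oddness gives $h(0)=0$. For the same reason, each term defining $I_\mu(g)$ is odd in $g$. By Assumption 2, term $(k,b)$ is then $O(\rho^k(1+|g|))$, so the series converges.

Let $F_n$ be $F$ with all but the $n$ latest batches set to zero. For $n\ge1$, we have $|F_{n+1}-F_n|\le L\rho^n\|\gamma_n\|_1$.

Given the features, the residuals $r_{k,b}=\langle x_{k,b},e\rangle-\xi_{k,b}$ are independent Gaussians, and $e$ enters only through their means. Differentiate their density and apply Cauchy–Schwarz. Derivatives of order $j$ of $\mathbb E_e(F_{n+1}-F_n)$ are then $O(n^j\rho^n)$, locally uniformly in $e$. Hence $h$ is smooth, and

$$J_{ij}=\lim_{n\to\infty}\sigma^{-2}\sum_{k<n}\sum_b\mathbb E_0[F_n\,r_{k,b}\,x_{k,b,j}],\tag{1}$$

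where $F_n$ acts on coordinate $i$. Replacing $F_n$ by $F$ changes the sum by $O(n\rho^n)$. Conditioning term $(k,b)$ on sample $(k,b)$ gives the formula. ∎

### B.2 Proof of Theorem 2

**(a)** By Lemma 5, $J=\operatorname{diag}(\lambda_i)(I_d+K)$, where $K_{ij}=\mathbb E[\psi_i(x_i)x_j]$. The $x_j$ are orthonormal, so Bessel's inequality gives $\|K\|_F^2\le\sum_i\nu_i^2<1$. Thus $\sum_ie_i^2/\lambda_i$ is a strict Lyapunov function for $\dot e=-Je$.

**(b)** Let $\bar a=\mathbb Ea$, which lies in $[1/M,1]$, and put

$$p=\frac1{1+2M^2},\qquad b(s)=-\frac{\bar a\,\psi(s)}{\nu\sqrt{d-1}}.$$

The bound on $d$ gives $M|b|\le1/3$, $\mu$-almost everywhere. Draw $x$ from the following two populations with equal probability.

*Population 1.* Draw $S\sim\mu$. Given $S$, the coordinates are i.i.d. With probability $p$, a coordinate equals $S$. Otherwise it has magnitude $a\sim\mu$ and a sign with conditional mean

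$$a\,\frac{b(S)-pS}{1-p}.$$

This number has absolute value at most $1/2+1/2$, so the sign is well defined. Since $\mathbb Ea^2=1$ and $\mathbb E[a\psi(a)]=0$,

$$\mathbb E[x_i\mid S]=b(S),\qquad \mathbb E[\psi(x_i)\mid S]=p\,\psi(S).$$

*Population 2.* Draw i.i.d. magnitudes from $\mu$. Multiply them by an independent, uniformly random sign vector with sum zero.

In both populations $|x_i|\sim\mu$. Their off-diagonal second moments are $\bar a^2/(d-1)$ and $-\bar a^2/(d-1)$, so the mixture is whitened. Moreover $K_{ii}=0$, and every off-diagonal entry equals

$$K_{12}=-\frac{p\bar a\nu}{2\sqrt{d-1}}-\frac{\bar a\,\mathbb E\psi(a)}{2(d-1)}.$$

The eigenvalue of $J/\lambda$ along the all-ones vector is therefore

$$1+(d-1)K_{12}\le1+\frac\nu2-\frac{\nu\sqrt{d-1}}{6M^3}<0 .$$

The last step uses $\nu\le\|\psi\|_\infty$ and $\nu\sqrt{d-1}>6M^3(1+\|\psi\|_\infty)$. In particular $K_{12}<0$, so the remaining eigenvalues, all equal to $1-K_{12}$, are positive.

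**(c)** Fix a small $c>0$ and put $b=c/\sqrt d$. Take i.i.d. coordinates with magnitude $a\sim\mu$ and conditional sign mean $ba-\psi(a)/(2\|\psi\|_\infty)$. This is valid for large $d$.

Then $\mathbb Ex_i=b$, so the condition number is $1+c^2/(1-b^2)$. This is at most $1+\eta$ for small $c$. Also $J_{ii}=\lambda$, and every off-diagonal entry equals

$$J_{12}=\lambda b\left(b-\frac{\nu^2}{2\|\psi\|_\infty}\right).$$

As $d\to\infty$, $(d-1)J_{12}\to-\infty$, which gives a saddle. ∎

### B.3 Proof of Theorem 3

Write $I=I_{\mu_1}$ and $\varphi=\varphi_{\mu_1}$. Scalar stability means $\varphi(1)>0$.

Suppose that $\varphi(a)=a\varphi(1)$ for every $a>0$. Since $I$ is odd, this says

$$\int_0^\infty g\,\big(I(g)-\varphi(1)g\big)\,e^{-g^2/(2\sigma^2a^2)}\,dg=0\quad\text{for all }a>0.$$

Uniqueness of the Laplace transform, in the variable $g^2$, makes $I$ linear almost everywhere. This is excluded, so some $a_0>0$ has $\varphi(a_0)\ne a_0\varphi(1)$.

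Choose a finitely supported law $\mu'$ on $[0,\infty)$ with second moment one and an atom at $a_0$. Put $\mu^{(p)}=(1-p)\mu_1+p\mu'$. Couple the histories for $\mu^{(p)}$ and $\mu_1$ so that each entry differs with probability at most $p$.

As $p\to0$, the current batches agree with probability tending to one, and the expected $\|\cdot\|_\rho$ distance tends to zero. By Assumption 2, each term of the influence function converges. The bound $O(\rho^k(1+|g|))$ and dominated convergence give $\varphi_{\mu^{(p)}}\to\varphi$ pointwise.

For small $p>0$, therefore, $\lambda>0$, and $\varphi_{\mu^{(p)}}(a)/a$ takes different values at the atoms $1$ and $a_0$. Hence $\nu>0$.

If $F$ is bounded, then

$$|I(g)|\le C+C\sum_{k\ge1}\min(1,\rho^k|g|)=O(\log(2+|g|)).$$

A linear $I$ would have to vanish, contradicting $\varphi(1)>0$.

It remains to check Adam and CAdam. Cauchy–Schwarz gives $|F|\le L_0=(\sum_kp_k^2/q_k)^{1/2}<\infty$. For fixed $g_0$, each numerator is nondecreasing and 1-Lipschitz in $m$. Two histories with the same current batch therefore satisfy

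$$|\Delta F|\le\frac{|\Delta m|+L_0|\Delta\sqrt v|}{\epsilon}\le\frac1\epsilon\sum_k(p_k+L_0\sqrt{q_k})|\Delta g_k|.$$

Thus Assumption 2 holds with $\rho=\sqrt{\beta_2}$. Bias correction contributes a relative error $O(\beta_1^t+\beta_2^t)$.

For $x\equiv1$, formula (1) gives $J=B\sigma^{-2}\sum_k\mathbb E[Fg_k]$. The term $k=0$ is positive. For Adam it equals $p_0\mathbb E[g_0^2/(\sqrt v+\epsilon)]$. For CAdam, $Fg_0$ is nonnegative and is not almost surely zero. For $k\ge1$, changing $g_k$ from $-|g_k|$ to $|g_k|$ preserves $v$ and cannot decrease $F$, so $\mathbb E[Fg_k]\ge0$. Hence $J>0$. ∎

### B.4 Proof of Theorem 4

Put $\delta=1-\beta_1$, $\delta_2=1-\beta_2\le\delta$ and $\tilde\epsilon=\epsilon\sqrt B/\sigma$. Constants depend only on $M$, and $\delta$ is sufficiently small. Multiplying $J$ by a positive constant affects neither stability nor $\nu$, and we do so freely.

**Step 1: reduction to a scalar function.** Fix a coordinate. Let $x_1,\dots,x_B\sim\mu$ be its magnitudes in a batch, and set $A^2=B^{-1}\sum_bx_b^2$. After division by $\sigma/\sqrt B$, its batch gradients at $e=0$ are $g_k=A_kZ_k$, with all these variables independent. Define

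$$R=\frac{1+\tilde\epsilon}{\sqrt v+\tilde\epsilon},\qquad R'=\frac{dR}{dv}=-\frac{R^2}{2(1+\tilde\epsilon)\sqrt v}.$$

Up to positive constants,

$$F_{\rm Adam}=Rm,\qquad F_{\rm CAdam}=R\big(m\mathbf 1\{A_0>0\}+|m|\operatorname{sgn}g_0\big).$$

Let $\mathbb E_{k,a}$ denote expectation with $A_k$ set to $a$, and define

$$w(a)=\frac1a\sum_{k\ge0}\mathbb E_{k,a}[FZ_k],\qquad 0<a\le M.$$

Given the magnitudes and the batch gradient, the noise variable of sample $b$ has conditional mean $\sigma x_bZ/(\sqrt BA)$. Substituting this in the definition of the response gives, up to the factor $\sqrt B/\sigma$,

$$\varphi_\mu(x)=x\,\mathbb E[w(A)\mid x_1=x],\qquad x>0.\tag{2}$$

**Step 2: moment bounds.** Consider $W=\sum_k(1-\beta)\beta^kA_k^2Z_k^2$ with any two terms omitted, where $0<1-\beta\le\delta_*\le1/2$. By convexity, $A^2\le M^2$ and $\mathbb EA^2=1$,

$$\mathbb Ee^{-sA^2Z^2}\le1-M^{-2}\big(1-(1+2sM^2)^{-1/2}\big)\le e^{-c_0s/(1+s)}$$

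for all $s\ge0$ and some $c_0=c_0(M)>0$. Comparison with an integral gives

$$\sum_{k\ge0}\frac{t(1-\beta)\beta^k}{1+t(1-\beta)\beta^k}\ge\frac{\log(1+t(1-\beta))}{\log(1/\beta)}\ge\frac{\log(1+t\delta_*)}{2\delta_*}.$$

Thus $\mathbb Ee^{-tW}\le e^{2c_0}(1+t\delta_*)^{-c_0/(2\delta_*)}$. Fix $\delta_*$ with $c_0/(2\delta_*)>50$. Integrating against $t^{49}$ yields $\mathbb EW^{-50}\le C$.

Taking $\beta=\beta_2$ bounds the negative moments of $v$. The Marcinkiewicz–Zygmund inequality gives $\|v-1\|_{32}\le C\sqrt{\delta_2}$. Both $|R-1|$ and $|v^{-1/2}-1|$ are at most $|v-1|/\sqrt v$. Hence, under every $\mathbb E_{k,a}$ with $0\le a\le M$,

$$\|R-1\|_{16}+\|v^{-1/2}-1\|_{16}\le C\sqrt{\delta_2}.\tag{3}$$

Taking $\beta=\beta_1^2$, and applying Jensen's inequality to the $Z_j$, gives

$$\mathbb Es_k^{-2}\le C/\delta,\qquad s_k^2:=\sum_{j\ne0,k}p_j^2A_j^2.\tag{4}$$

These bounds also justify the differentiations below.

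**Step 3: Adam.** The factor $R$ is even in each $Z_j$. Therefore $w(a)=\sum_kp_k\mathbb E_{k,a}[Z_k^2R]$. By (3), $w(1)=1+O(\sqrt\delta)$ and

$$w'(a)=2a\sum_kp_kq_k\mathbb E_{k,a}[Z_k^4R']=-\frac{(3+O(\sqrt\delta))\,a}{1+\tilde\epsilon}\sum_kp_kq_k.\tag{5}$$

The last sum equals $\delta\delta_2/(1-\beta_1\beta_2)$, which lies in $[\delta_2/2,\delta_2]$.

**Step 4: CAdam.** Let $\chi=\mathbb P(A>0)\ge M^{-2}$ and $c_\delta=\sqrt{2\delta}/\pi$. We claim that

$$w(1)=\chi+O(\delta^{1/4}),\qquad w'(a)=-\frac{c_\delta+O(\delta^{3/4})}{a^2}\quad(0<a\le M).\tag{6}$$

Write $\bar m=m-\delta g_0$ for the contribution of past batches.

*The current batch.* The term $k=0$ of $w$ is

$$\delta\,\mathbb E_{0,a}[RZ_0^2]+Q(a)/a,\qquad Q(a)=\mathbb E_{0,a}[R|m||Z_0|].$$

The first summand and its derivative are $O(\delta)$. Since $\partial_am=\delta Z_0$ and $\partial_aR=2a\delta_2Z_0^2R'$, we also have $Q'=O(\delta)$.

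Given the $A_j$, the variable $\bar m$ is centered Gaussian with variance $s^2=\sum_{j\ge1}p_j^2A_j^2$. Here $\mathbb Es^2=\delta/2+O(\delta^2)$ and $\operatorname{Var}(s^2)=O(\delta^3)$. So $\mathbb Es=\sqrt{\delta/2}+O(\delta)$, and (3) gives

$$Q(0)=\frac2\pi\,\mathbb Es+O(\delta)=c_\delta+O(\delta).$$

The term $k=0$ is therefore $O(\sqrt\delta)$ at $a=1$, and its derivative is $-(c_\delta+O(\delta))/a^2$.

*Past batches.* For $k\ge1$, average over the sign of $Z_0$. This replaces $F$ by

$$R\bar m\mathbf 1\{A_0>0\}+RT,$$

where $T$ is $\bar m$ clipped to $[-\delta|g_0|,\delta|g_0|]$. As in Step 3, the first summand contributes $\chi+O(\sqrt\delta)$ to $w$ and $O(\delta)$ to $w'$.

For the second, let $\mathcal E=\{|\bar m|<\delta|g_0|\}$ and

$$H_k=\frac{\partial(RT)}{\partial g_k}=p_kR\mathbf 1_{\mathcal E}+2q_kg_kR'T.$$

By Gaussian integration by parts, its contribution to $w(a)$ is $\mathbb E_{k,a}H_k$. Differentiating the density of $g_k$ shows that its contribution to $aw'(a)$ is $\mathbb E_{k,a}[H_k(Z_k^2-1)]$. Since $|T|\le\delta|g_0|$, the second part of $H_k$ contributes $O(q_k\delta)$ to both.

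Given all $A_j$, $Z_0$ and $Z_k$, the variable $\bar m$ is $N(p_kaZ_k,s_k^2)$. Its density is at most $C/s_k$, with derivative at most $C/s_k^2$. By (4), $\mathbb P(\mathcal E)\le C\sqrt\delta$.

Moreover, setting $Z_k$ to zero changes the conditional probability of $\mathcal E$ by at most $C\delta|g_0|p_k|Z_k|/s_k^2$. Since $\mathbb E(Z_k^2-1)=0$ and $p_k\le\delta$,

$$\big|\mathbb E_{k,a}[\mathbf 1_{\mathcal E}(Z_k^2-1)]\big|\le C\delta.$$

Hölder's inequality and (3) give

$$\big|\mathbb E_{k,a}[(R-1)\mathbf 1_{\mathcal E}(Z_k^2-1)]\big|\le C\delta^{3/4},\qquad \mathbb E_{k,a}[R\mathbf 1_{\mathcal E}]\le C\delta^{1/4}.$$

Summing over $k$ and using $a\le M$ proves (6).

**Step 5: the orders of magnitude.** Put $\zeta=\sqrt\delta$ for CAdam and $\zeta=\delta_2/(1+\tilde\epsilon)$ for Adam. By (5) and (6), in both cases $w(1)\asymp1$ and

$$|w(a)-w(1)|\le C\zeta\frac{|1-a|}{a}\ \text{ on }(0,M],\qquad -w'(a)\ge c\zeta\ \text{ on }[1/2,\sqrt2].\tag{7}$$

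By (2), $\lambda=\mathbb E[w(A)A^2]=w(1)+O(\zeta)\asymp1$. Here and below, integrands are zero when $A=0$.

If $\nu>0$, let $Y=B^{-1}\sum_bx_b\psi(x_b)/\nu$. Then $\mathbb EY=0$ and $\mathbb EY^2\le M^2/B$. Cauchy–Schwarz within the batch gives $\mathbb E(Y/A)^2\le1$. By (2), (7) and $1/A\le1+|1-A|/A$,

$$\lambda\nu=\mathbb E[(w(A)-w(1))Y]\le C\zeta\,\mathbb E\Big[|1-A||Y|+(1-A)^2\frac{|Y|}A\Big]\le\frac{C\zeta}B.$$

The last step uses $\|1-A\|_4\le\|1-A^2\|_4\le C/\sqrt B$. Theorem 2(a) now gives $d_c\ge cB^2/\zeta^2$.

Conversely, let $\mu$ be uniform on $\{\sqrt{1/2},\sqrt{3/2}\}$. Changing $x_1$ from the smaller value to the larger one increases $A$ by at least $1/(3B)$. By (2) and (7), the two values of $\varphi_\mu(x)/x$ differ by at least $c\zeta/B$. Hence $\nu\ge c\zeta/B$, while $\|\psi\|_\infty\le C$. Theorem 2(b) gives a saddle in every even dimension $d\ge CB^2/\zeta^2$.

**Step 6: the exact constant.** Let $B=1$. Integrating (6) and using (2) gives, uniformly on $[-M,M]$,

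$$\varphi_\mu(x)=\ell x+c_\delta\operatorname{sgn}x+O(\delta^{3/4}),\qquad \ell=\chi+o(1),\tag{8}$$

where $\ell$ does not depend on $x$. In particular $\lambda=\chi+o(1)$.

In $L^2(\mu)$, the squared distance from $\operatorname{sgn}$ to the multiples of the identity function is

$$\chi-(\mathbb Ea)^2\le\chi-M^{-2}\le M^2\chi^2/4.$$

Thus $\nu\le(M/2+o(1))c_\delta$, uniformly over $\mu$. Theorem 2(a) gives

$$d_c\ge(1-o(1))\frac4{M^2c_\delta^2}=(1-o(1))\frac{2\pi^2}{M^2\delta}.$$

For the converse, fix $\eta>0$ and choose $p\in(0,1/2)$ with $(1-2p)\sqrt{1+\eta}>1$. Let $U$ equal $-1$ with probability $1-p$, and $(2-p)/p$ otherwise, so that $\mathbb EU=1$.

Take an even $d\ge4(1+\eta)/(M^2c_\delta^2)$, and put $D=d-1+\mathbb EU^2$. Draw $x\in\mathbb R^d$ as follows.

- With probability $(d-1)/(M^2D)$, take $M$ times a uniformly random sign vector with sum zero.
- With probability $M^{-2}$, take independent coordinates distributed as $MU/\sqrt D$.
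- Otherwise, take $x=0$.

The probabilities are valid because $M\ge\sqrt2$. For small $\delta$, all coordinates are bounded by $M$. The diagonal second moments equal one and the others equal $-1/D+1/D=0$, so the problem is whitened.

Here $\chi=2/M^2+o(1)$, and

$$\mathbb E\Big[\operatorname{sgn}(x_1)\sum_jx_j\Big]=\frac{\mathbb E|U|-(d-1)(1-2p)}{M\sqrt D}.$$

By (8) and $\mathbb E|\sum_jx_j|\le\sqrt d$, the eigenvalue of $J$ along the all-ones vector is

$$\frac2{M^2}+o(1)-(1-2p+o(1))\frac{c_\delta\sqrt d}{M}.$$

This is negative for small $\delta$, because $c_\delta\sqrt d\ge2\sqrt{1+\eta}/M$. The coordinates are exchangeable and $J_{11}>0$, so $J$ is symmetric and its other eigenvalues are positive. ∎

### B.5 Proof of Proposition 1

Constants may now depend on the problem and the optimizer. Let $\Gamma_t$ collect the histories of all coordinates, and let $F$ act coordinatewise. Write $|\Gamma|$ for the sum of their $\rho$-norms. Put $N_t=1+|\Gamma_t|$ and $\alpha_0=\alpha$, and let $\mathcal F_t$ be the natural filtration.

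**A corrected recursion.** With $\gamma'_1,\gamma'_2,\dots$ denoting fresh gradient batches at a frozen error $e$, define

$$G(e,\Gamma)=\sum_{j\ge1}\big(\mathbb E_eF(\gamma'_j,\dots,\gamma'_1,\Gamma)-h(e)\big).$$

Replacing $\Gamma$ by zero changes the $j$th integrand by at most $L\rho^j|\Gamma|$. The differentiation argument of Lemma 5 therefore gives $\|G\|+\|D_eG\|\le C(1+|\Gamma|)$ for $\|e\|\le1$. Shifting the series shows that

$$F(\Gamma_t)+G(e_{t-1},\Gamma_t)-G(e_{t-1},\Gamma_{t-1})-h(e_{t-1})$$

is a martingale difference.

Let $V$ be $C^2$ on a closed ball about zero of radius at most one. Put $b_t=\alpha_t\nabla V(e_t)\cdot G(e_t,\Gamma_t)$ and $y_t=V(e_t)-b_t$. While $e_{t-1},e_t$ lie in the ball and $\alpha_{t-1}\le1$, Taylor's formula gives

$$y_t-y_{t-1}=-\alpha_t(\nabla V\cdot h)(e_{t-1})+\alpha_tD_t+\varepsilon_t.\tag{9}$$

Here $D_t$ is a martingale difference, with $|D_t|\le CN_t$ whenever $e_{t-1}$ is in the ball. Also $|b_t|\le C\alpha_tN_t$ and

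$$|\varepsilon_t|\le C\big[\alpha_t^2N_t^2+(\alpha_{t-1}-\alpha_t+\alpha_t\rho^t)N_t\big].$$

If $\tau$ is the first exit from the ball after time $n$, then

$$\mathbb E[N_t^2\mathbf 1\{t\le\tau\}\mid\mathcal F_n]\le C(1+\rho^{2(t-n)}N_n^2).\tag{10}$$

**(a)** Stability provides a positive definite quadratic $V$ with $\nabla V\cdot h\ge cV$ on a ball of radius $r_0\le1/2$. Stop at the first exit from this ball.

Since $\sum_t\alpha_t^2=O(\alpha^2)$, inequality (10) and Doob's inequality show that

$$\sup_t\alpha_tN_t,\qquad \sup_t\Big|\sum_{s\le t}\alpha_sD_s\Big|,\qquad \sum_t|\varepsilon_t|$$

are all $O(\alpha)$ in probability. When the first is small, an exit step stays in the unit ball, so (9) applies to it. When all three and $V(e_0)$ are small, (9) rules out exit.

On the event of no exit, almost surely the martingale converges, $\sum_t|\varepsilon_t|<\infty$ and $b_t\to0$. By (9), $V(e_t)$ converges and $\sum_t\alpha_tV(e_{t-1})<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero.

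**(b) Growth away from the stable manifold.** Let $Ju=-\omega u$, with $\|u\|=1$ and $\omega>0$. By the stable manifold theorem, the local stable manifold of $\dot e=-h(e)$ is the graph of a smooth function $f$ over $u^\perp$, with $f(0)=0$ and $Df(0)=0$. Put

$$V(e)=\langle u,e\rangle-f(e-\langle u,e\rangle u),$$

so that $V(e+su)=V(e)+s$.

The function $-\nabla V\cdot h$ vanishes on $\{V=0\}$, and its derivative along $u$ at zero is $\omega$. On a small ball of radius $2r$, it therefore equals $\omega(e)V(e)$, with $\omega(e)\in[\omega/2,2\omega]$.

Start in this ball at a time $n$ with $\alpha_nN_n^2\le1$. Define

$$\Pi_t=\prod_{j=n+1}^t(1+\alpha_j\omega(e_{j-1})),\qquad \underline\Pi_t=\prod_{j=n+1}^t(1+\alpha_j\omega/2).$$

Then $\Pi_t$ is predictable, $\Pi_t\ge\underline\Pi_t$, and $\sum_{t>n}\alpha_t/\underline\Pi_t\le2/\omega$ by telescoping. Equation (9) becomes

$$\frac{y_t}{\Pi_t}=y_n+\sum_{j=n+1}^t\frac{\alpha_jD_j+\varepsilon_j'}{\Pi_j},$$

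where $\varepsilon'_j=\varepsilon_j+\alpha_j\omega(e_{j-1})b_{j-1}$ obeys the same bound as $\varepsilon_j$.

By (10), the stopped martingale has conditional variance at most $C\alpha_n$. The conditional mean of $\sum_{n\le t<\tau}b_t^2/\Pi_t^2$ is also at most $C\alpha_n$, and that of $\sum_{n<t<\tau}|\varepsilon_t'|/\Pi_t$ is at most $C\sqrt{\alpha_n}$. Hence there is a constant $K$, independent of the schedule, such that with conditional probability at least $3/4$,

$$|V(e_t)/\Pi_t-V(e_n)|\le K\sqrt{\alpha_n}\quad\text{for all }n\le t<\tau.\tag{11}$$

**Leaving the stable manifold.** Suppose also that $\|e_n\|<r$ and that $\alpha_n$ is small. After possibly negating $V$ and $u$, assume $V(e_n)\ge0$. Put $s=2K\sqrt{\alpha_n}<r$.

Let $n'$ be the first time with $\underline\Pi_{n'}\ge4$. For each of our schedules, $n'-n\asymp1/\alpha_n$. For small constant learning rates, the implied constants are independent of $\alpha$.

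Let $\mathbb Q$ be the conditional law under which the labels in steps $n+1,\dots,n'$ are generated by $\theta^*-su$. Under $\mathbb Q$, estimate (11) applies to the error $e_t+su$, whose initial $V$-value is at least $s$. On that event, either $\|e_t\|$ reaches $r$ by time $n'$, or

$$V(e_{n'})\ge4(s-s/2)-s=s.$$

By (10) and Markov's inequality, we may also require $\alpha_{n'}N_{n'}^2\le1$ in the second case and retain $\mathbb Q$-probability at least $1/2$.

The noise is Gaussian and the features are bounded, so

$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\mid\mathcal F_n\big]\le\exp\big(C(n'-n)s^2\big)\le C'.$$

By Cauchy–Schwarz, the same event has true conditional probability at least $1/(4C')$.

In the second case, apply (11) again from time $n'$, restarting the products there. With probability at least $3/4$, we have $V(e_t)\ge\underline\Pi_ts/2$ until exit. Since $\underline\Pi_t\to\infty$, exit must occur.

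Thus $\|e_t\|$ reaches $r$ after time $n$ with conditional probability at least some $c>0$, independent of $n$. For a small constant learning rate, take $n=0$. The growth of $\underline\Pi_t$ then bounds the exit time by $C\alpha^{-1}\log(1/\alpha)$.

Finally, let $\kappa\in(0,1]$ and $E_k=\{\|e_t\|<r\text{ for all }t\ge k\}$. On $E_k$, almost surely $N_n=O(\log n)$, so $\alpha_nN_n^2\le1$ for all large $n$. Hence $\mathbb P(E_k\mid\mathcal F_n)\le1-c$ eventually on $E_k$. By Lévy's zero–one law, this conditional probability tends to one almost surely on $E_k$. Therefore $\mathbb P(E_k)=0$ for every $k$, which proves the claim. ∎
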